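# Global Convergence of a Quadrotor to a Path by Smooth Feedback via Negative-g S-Bends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness-based control of a quadrotor requires nonzero thrust, and the topology of the attitude prevents continuous feedback from globally stabilizing a hover. A path, however, leaves the timing free. We determine when this freedom overcomes both obstacles. Consider a smooth, uniformly embedded path without vertical tangents, and any thrust ceiling above the weight. We ask for a continuous dynamic feedback under which all solutions converge to the path, uniformly on compact sets, with bounded rates and with thrust bounded away from zero and from the ceiling. Such a feedback exists if and only if the ground track turns both left and right within an arc whose points can be flown at negative g under the ceiling. In that case a smooth law with seven virtual coordinates gives exponential convergence from every initial state. Outside a submanifold of codimension two, it also enforces any admissible timing law that starts from hover, up to a time shift. Progress along the path cannot be made uniform. For a thrust-to-weight ratio above 2, the criterion yields an exact threshold on the tilt of a helix.

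## I. INTRODUCTION

Many quadrotor missions prescribe a curve in space and leave the timing open. Van Gool, de Marina, Jayawardhana and Ahmed [1] address such missions by feeding a guiding vector field and its derivatives into a flatness-based controller. With the virtual coordinate of [2], their field has no singular points. The path error then decays exponentially along every solution that stays where the decoupling matrix is invertible. For a quadrotor, this hypothesis says that the thrust never vanishes. This letter asks on which paths virtual coordinates can remove that hypothesis too.

The expected answer is none. Continuous feedback cannot globally stabilize an equilibrium of a system with rotational degrees of freedom [3], and controller states do not help [4]. Quadrotor tracking laws are accordingly almost global [5], or global and hybrid [6]. The recent global design in [7] uses a switching condition and tracks up to a nonzero error. Path following by feedback linearization needs a regular decoupling matrix [8], and its latest version is local [9].

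These obstructions concern convergence to one motion, whereas a path carries many. Two earlier results suggest that the difference matters. Free timing removes performance limits of tracking for nonminimum-phase systems [10]. Closer to our question, smooth feedback globally steers a unicycle to any strictly convex closed curve [11], along which the heading covers its circle once. The thrust direction of a quadrotor ranges over a sphere, so a whole family of motions along the path is needed.

Such a family can exist. Consider a crest of the path at which the ground track has an inflection. There is one speed at which the vehicle passes this point weightlessly. Flying faster or slower points the thrust down or up. Being before or after the inflection points it to one side or the other. Accelerating or braking points it forward or backward. Thus every thrust direction is available without leaving the path.

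For uniformly embedded paths without vertical tangents, and with global attraction understood as in Definition 1, we make three contributions:

1. We construct a smooth law that makes the path globally attractive whenever it has a *negative-g S-bend*. Almost all solutions follow a prescribed admissible timing law.
2. We prove that no continuous controller makes any other such path globally attractive.
3. We prove that global attraction excludes uniform progress along the path. On closed paths, it also excludes endless laps under a time-invariant controller whose state stays in a compact set.

We know of no earlier continuous quadrotor controller that achieves this form of global attraction.

Section II fixes the model and the criterion. Section III constructs and analyzes the control law. Section IV proves the converse statements, Section V works out examples, and Section VI concludes.

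## II. PRELIMINARIES

### A. Notation

The vector $e_3$ points upward, $[\nu]_\times$ is the matrix of $\nu\times(\cdot)$, and smooth means $C^\infty$. A continuous map into $\mathbb R^3\setminus\{0\}$ is *essential* if it is not homotopic to a constant there. The degree of a map $S^2\to\mathbb R^3\setminus\{0\}$ is that of its normalization. The rotation given by a unit quaternion $q\in S^3$ is $R(q)$.

We use three classical facts:

- The Hopf map $q\mapsto R(q)e_3$ is essential [12].
- Smooth maps $S^2\to S^2$ of equal degree are smoothly homotopic [13].
- On a half-line, $\|\ddot d\|_\infty\le C\|d\|_\infty^{1/3}\|d^{(3)}\|_\infty^{2/3}$ with a universal $C$ (the Landau–Kolmogorov inequality).

### B. The Quadrotor and Its Flat Domain

With thrust $T$ per unit mass, the model is

$$
\ddot\xi=\tau-ge_3,\qquad \tau=TRe_3,\qquad \dot R=R[\Omega]_\times . \tag{1}
$$

After the usual dynamic extension, the state is $(\xi,\dot\xi,R,\Omega,T,\dot T)$ and the inputs $(\ddot T,\dot\Omega)$ are unconstrained. Fix a ceiling $\bar T\in(g,\infty]$. The *flat domain* $\mathcal D$ consists of all states with $0<T<\bar T$. On $\mathcal D$, the inputs enter $\ddot\tau$ through $\ddot TRe_3+TR(\dot\Omega\times e_3)$. Hence $u:=\ddot\tau$ and $\dot\Omega_3$ can be assigned freely.

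A *continuous controller* is a feedback, possibly time-varying, with its own state in a manifold $\mathcal W$. We require only that closed-loop solutions in $\mathcal D\times\mathcal W$ be unique and depend continuously on the initial state.

**Definition 1 (Global attraction).** A controller makes a path $\mathcal P$ *globally attractive* if, for every compact set $K\subset\mathcal D\times\mathcal W$:

1. all solutions from $K$ exist for $t\ge0$;
2. along them, $\dot\xi$, $\Omega$ and $\dot T$ are uniformly bounded, and $T$ stays in one compact subinterval of $(0,\bar T)$;
3. $\operatorname{dist}(\xi(t),\mathcal P)\to0$ uniformly over $K$.

Uniformity is the property that global asymptotic stability of a compact set would provide. It rules out solutions that linger near an unstable motion and are thrown off the path arbitrarily late.

### C. Thrust Along a Path

Let $\mathcal P=f(\mathbb R)$, where $f$ is smooth, has unit speed and has bounded derivatives of every positive order. Closed paths correspond to periodic $f$. We make two standing assumptions.

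- **No vertical tangent:** $f'(s)\neq\pm e_3$ for all $s$.
- **Uniform embedding:** on a tube of constant radius around $\mathcal P$, the parameter of the nearest point is smooth with bounded derivatives. For a closed path it is taken modulo the period.

Simple closed curves and helices are uniformly embedded.

A motion $\xi=f(s(t))$ with $\dot s=v$ and $\ddot s=a$ needs the thrust

$$
\tau_{\mathcal P}(s,v,a)=af'(s)+v^2f''(s)+ge_3. \tag{2}
$$

The vectors $f'$, $b:=e_3\times f'$ and $n:=e_3-f_3'f'$ are nonzero and orthogonal. They point forward, sideways and upward. The inner products of $\tau_{\mathcal P}$ with them are

$$
\Phi_1=a+gf_3',\qquad \Phi_2=v^2\Delta,\qquad \Phi_3=v^2f_3''+g\|n\|^2, \tag{3}
$$

where $\Delta:=f_1'f_2''-f_2'f_1''$. The sign of $\Delta$ is the turning direction of the ground track. We say that the motion is at *negative g* when $\Phi_3<0$.

A *flight* is a $C^2$ function $s:\mathbb R\to\mathbb R$ such that $\dot s$ has compact support and $\|\tau_{\mathcal P}\|<\bar T$. Its thrust may vanish. Let $\mathcal N\subset\mathbb R$ be the set of parameters that some flight passes at negative g. This set is open, because $\Phi_3<0$ forces $v\ne0$.

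**Definition 2 (Negative-g S-bend).** A *negative-g S-bend* is an interval $[s_1,s_2]\subset\mathcal N$ with $\Delta(s_1)\Delta(s_2)<0$.

Requiring a flight to start and end at rest costs nothing. Suppose that a $C^2$ motion satisfies $|\dot s|\le V$ and $\|\tau_{\mathcal P}\|\le T_1$, where $g\le T_1<\bar T$. Choose a smooth $\vartheta$ such that $\vartheta'$ has compact support and

$$
\vartheta(0)=0,\qquad \vartheta'(0)=1,\qquad 0\le\vartheta'\le1,\qquad V|\vartheta''|<\bar T-T_1 .
$$

The motion $r\mapsto s(t+\vartheta(r))$ has thrust

$$
\vartheta'^2\,\tau_{\mathcal P}+(1-\vartheta'^2)\,ge_3+\vartheta''\dot s\,f', \tag{4}
$$

so it is a flight through $(s(t),\dot s(t))$. It uses the original motion only within time $\sup|\vartheta|$ of $t$.

*Remark 1 (No ceiling).* For $\bar T=\infty$, applying (4) to motions of constant speed gives $\mathcal N=\{f_3''<0\}$. Definition 2 then asks that the ground track turn both ways on an arc where $f_3''<0$. ◀

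## III. PROPOSED ALGORITHM: GUIDANCE BY A SPHERE OF MOTIONS

Throughout this section, $[s_1,s_2]$ is a negative-g S-bend. We first build a guiding field on a sphere, all of whose integral curves describe motions along the path. Virtual coordinates then assign a point of this sphere to every state of the vehicle.

### A. A Sphere of Motions

For $\omega,\delta>0$, consider the field

$$
\dot p=\chi(p):=\omega\,e_3\times p+\delta\,(e_3-p_3p),\qquad p\in S^2. \tag{5}
$$

Since $\dot p_3=\delta(1-p_3^2)$, every solution except $p\equiv-e_3$ tends to $e_3$.

**Proposition 1 (Sphere of Motions).** *There are $\omega,\delta>0$ and a smooth $h:S^2\to\mathbb R$, with $h=s_1$ for $p_3\le-\frac12$ and $h=s_2$ for $p_3\ge\frac12$, such that the following holds. The thrust $\tau_o(p)$ of the motion $f(h(p))$ along (5) satisfies $0<\|\tau_o\|<\bar T$ and has degree $\pm1$.*

*Proof.* We use accelerate-then-brake motions of the kind familiar from time-optimal path timing [14].

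*Step 1: switching states.* On $[s_1,s_2]$ we have $f_3''<0$. So $\Phi_3<0$ exactly when $|v|>v_0(s)$, for a continuous $v_0>0$. Flights can be reversed in time. By compactness, there are $\varepsilon>0$ and finitely many flights such that each $s\in[s_1,s_2]$ is passed by one of them with $\dot s\ge(1+\varepsilon)v_0(s)$. Let $T_1\in[g,\bar T)$ bound their thrusts, and fix $T_2\in(T_1,\bar T)$.

Choose continuous functions $\bar s(\lambda)\in[s_1,s_2]$ and $\bar v(\lambda)\in[0,(1+\varepsilon)v_0(\bar s(\lambda))]$ on $[-1,1]$ such that:

- $\bar s=s_1$ for $\lambda\le-\frac15$, and $\bar s=s_2$ for $\lambda\ge\frac15$;
- $\bar v=(1+\varepsilon)v_0(\bar s)$ for $|\lambda|\le\frac15$, and $\bar v=0$ for $|\lambda|\ge\frac25$.

*Step 2: strokes.* Let $F(s,v)=v^2f''+gn$ be the part of the thrust normal to the path, so that $\|\tau_{\mathcal P}\|^2=\Phi_1^2+\|F\|^2$. Define $S(\lambda,t)$ by

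$$
\ddot S+gf_3'(S)=-\operatorname{sign}(t)\sqrt{T_2^2-\|F(S,\dot S)\|^2},\qquad (S,\dot S)|_{t=0}=(\bar s,\bar v). \tag{6}
$$

Solve (6) in each time direction until $\dot S=0$, and keep $S$ constant from there on. We call this motion a stroke.

To see that it is well defined, let $\bar v>0$ and $t>0$. The case $t<0$ is symmetric. Up to its next stop, the chosen flight through $\bar s$ has a squared speed $E(s)$, with $E(\bar s)\ge\bar v^2$. Wherever stroke and flight have equal position and speed, the stroke has strictly smaller acceleration, since $T_2>T_1$. Hence $\dot S^2\le E(S)$, and $S$ is bounded. As $F$ is affine in $v^2$ and $\|F(s,0)\|\le g$, it follows that $\|F\|\le T_1$ along the stroke.

At zero speed the root in (6) equals $\sqrt{T_2^2-g^2+g^2f_3'^2}$, which exceeds $g|f_3'|$ by a fixed margin. Thus $\ddot S$ is negative and bounded away from zero at low speed. A bounded increasing $S$ must reach low speed, so the stroke stops in finite time, with $\dot S$ reaching zero transversally. Consequently the stopping times, $S$ and $\dot S$ are continuous in their arguments.

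*Step 3: periodic closure.* Let all strokes take place within $|t|<t^*$. During $[t^*,\Pi-t^*]$, return from the end of each stroke to its start along a fixed smooth step function, rescaled to that interval. For large $\Pi$ the return is slow, so $\Phi_3>0$ and $\|\tau_{\mathcal P}\|\le T_2$ on it.

We obtain a function $S$ on $[-1,1]\times\mathbb R/\Pi\mathbb Z$ with $S,\dot S$ continuous, $\ddot S$ bounded and thrust at most $T_2$. It equals $s_1$ for $\lambda\le-\frac25$ and $s_2$ for $\lambda\ge\frac25$.

For small $t_0>0$, the rectangle $Q=[-\frac15,\frac15]\times[-t_0,t_0]$ has two properties.

**(a)** $\Phi_3<0$ on $Q$. Also, $\Phi_1$ has opposite strict signs on the edges $t=\pm t_0$, and $\Phi_2$ has opposite strict signs on the edges $\lambda=\pm\frac15$.

**(b)** Each point outside the interior of $Q$ has a neighborhood on which one of $\Phi_1,-\Phi_1,\Phi_2,-\Phi_2,\Phi_3$ exceeds a positive constant.

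Property (a) follows from Step 1, (6) and $\Delta(s_1)\Delta(s_2)<0$. For (b) there are three cases. Where $\dot S=0$, and on the return, $\Phi_3>0$. Inside a stroke with $t\ne0$, the sign of $\Phi_1$ is locally constant and $|\Phi_1|\ge\sqrt{T_2^2-T_1^2}$. At the remaining points $t=0$, $\bar v>0$ and $|\lambda|\ge\frac15$, so $\Phi_2=\bar v^2\Delta(s_i)\ne0$ for $i=1$ or $2$.

*Step 4: smoothing and degree.* Mollify $S$ in $(\lambda,t)$ with a small radius. Both $\tau_{\mathcal P}$ and $\Phi$ are affine in $a$, with coefficients continuous in $(s,v)$. Their new values therefore differ from local averages of their old values by a uniformly small amount. By compactness, (a), (b) and $\|\tau_{\mathcal P}\|<\bar T$ persist.

Regard $\lambda$ as $p_3$ and $\omega t$ as longitude, where $\omega=2\pi/\Pi$. The mollified $S$ becomes a smooth function $h$ on $S^2$ with the required values on the two caps.

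By (a) and (b), $\Phi$ never vanishes, and it takes the direction $(0,0,-1)$ only inside $Q$. Up to sign, its degree is therefore the winding number of $(\Phi_1,\Phi_2)$ along $\partial Q$. This is $\pm1$ by (a). The frame $(f',b,n)$ at $h(p)$ is homotopic to a constant frame, because $h$ is real-valued. So $\tau_o$ has degree $\pm1$ when $\delta=0$. All conclusions persist for small $\delta>0$, since $\tau_o$ is continuous in $(p,\delta)$. □

### B. The Control Law

Write $\mathcal B=\{\tau:0<\|\tau\|<\bar T\}$. A timing law $s_d:\mathbb R\to\mathbb R$ is *admissible* if:

- it is smooth and constant on $(-\infty,0]$;
- its derivatives of positive order are bounded;
- its thrust $\tau_d=\tau_{\mathcal P}(s_d,s_d',s_d'')$ stays in a compact subset of $\mathcal B$.

One example is a gentle ramp to a speed $v$ with $v^2\sup\|f''\|<\min(g,\bar T-g)$. By prepending a slow transfer and shifting time, we may assume $s_d=s_2$ on $(-\infty,0]$.

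We need smooth matrix functions $A_o$ on $\mathbb R^3$ and $A_d$ on $\mathbb R$, each a positive scalar times an orthogonal matrix, such that

$$
A_o(p)p=\tau_o(p)\ \ (p\in S^2),\qquad A_d(w)ge_3=\tau_d(w),\qquad A_d(w)=I\ \ (w\le0). \tag{7}
$$

Both come from parallel transport. For a curve $\nu$ of unit vectors, the equation $U'=[\nu\times\nu']_\times U$ preserves orthogonality and keeps $U^\top\nu$ constant.

For $A_d$, take $\nu=\tau_d/\|\tau_d\|$ and $U(0)=I$, and set $A_d=\|\tau_d\|U/g$.

For $A_o$, Proposition 1 gives a smooth homotopy $\nu(r,p)$ that equals $\pm p$ for $r\le\frac13$ and $\tau_o/\|\tau_o\|$ for $r\ge\frac23$. Transport in $r$, starting from $\pm I$. Let $A_o(rp)$ be the result, multiplied by a positive factor that passes smoothly from $g$ to $\|\tau_o(p)\|$ on $[\frac13,\frac23]$.

The product $A(\eta,w):=A_d(w)A_o(\eta)$ is bounded, as are its derivatives. Choose $m>0$ so small that its scalar factor is at least $2m$ and

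$$
T_3:=\max\{\sup\|\tau_o\|,\ \sup\|\tau_d\|\}+2m<\bar T .
$$

Let $\Theta:\mathbb R^3\setminus\{0\}\to\mathcal B$ be a radial diffeomorphism that fixes all vectors of norm at most $T_3$. Let $\psi(\mu)=m\mu/\sqrt{1+\|\mu\|^2}$.

The virtual coordinates are $(w,\eta,\mu)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$, and they may be initialized arbitrarily. Together with the thrust, they determine $(\varrho,p)\in\mathbb R\times S^2$ through

$$
\Theta^{-1}(\tau)=e^{\varrho}\bigl(A(\eta,w)\,p+\psi(\mu)\bigr). \tag{8}
$$

As $p$ varies, the bracket describes a round sphere of radius at least $2m$ whose center has norm less than $m$. Every ray from the origin meets this sphere once, transversally. Hence $(\varrho,p)\mapsto\tau$ is a diffeomorphism onto $\mathcal B$, and $\varrho$ and $p$ are smooth functions of $(\tau,w,\eta,\mu)$.

Let $\alpha(p_3)\in[0,1]$ be smooth, equal to $0$ for $p_3\le\frac12$ and to $1$ for $p_3\ge\frac34$. Let $t_c$ be the time that (5) takes from $p_3=\frac12$ to $p_3=\frac34$, and put $L=t_c+3$. Set

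$$
\dot w=1-\bigl(1-\alpha(p_3)\bigr)(w+L),\qquad \dot\eta=\chi(p)+p-\eta. \tag{9}
$$

Define $\dot\mu$ by

$$
D\Theta^{-1}(\tau)\,\dot\tau=-\varrho\,\Theta^{-1}(\tau)+e^\varrho\bigl(\dot Ap+A\chi(p)+D\psi(\mu)\,\dot\mu\bigr), \tag{10}
$$

where $\dot A$ is computed from (9). This determines $\dot\mu$ as a smooth function of the state, because $D\psi$ is invertible. Differentiate (8) and subtract (10). Since (8) is a diffeomorphism in $(\varrho,p)$, we obtain

$$
\dot\varrho=-\varrho,\qquad \dot p=\chi(p), \tag{11}
$$

whatever the input $u$ is.

Finally, define the reference parameter, the lifted path error of [2], and an auxiliary error:

$$
\sigma=h(p)+s_d(w)-s_2,\qquad \tilde\phi=\xi-f(\sigma),\qquad y=\mu+\tilde\phi+\dot{\tilde\phi}. \tag{12}
$$

By (9) and (11), all time derivatives of $f(\sigma)$ are functions of $(p,w)$. So $y$ and $\dot y$ are functions of the state. The input enters $\ddot y$ only through $\ddot\mu$, with the invertible coefficient $e^{-\varrho}(D\psi)^{-1}D\Theta^{-1}$. As in [1], we use it to impose a linear error chain:

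$$
\ddot y+2\dot y+y=0,\qquad \dot\Omega_3=-\Omega_3. \tag{13}
$$

Equations (9), (10) and (13) define a smooth time-invariant feedback on all of $\mathcal D\times\mathbb R^7$.

### C. Stability and Convergence Analysis

**Proposition 2 (Global Convergence).** *Let $\mathcal P$ have a negative-g S-bend, and let $s_d$ be admissible. The above law makes $\mathcal P$ globally attractive. For each compact set $K$ of initial states, the inputs are uniformly bounded and $\|\tilde\phi(t)\|\le C_Ke^{-\lambda_Kt}$ for some $C_K,\lambda_K>0$.*

*For each initial state outside a closed submanifold of codimension two, there is $t_s\in\mathbb R$ such that $\xi(t)-f(s_d(t+t_s))\to0$ exponentially. On that submanifold, $\xi(t)\to f(s_1)$.*

*Proof.* *Step 1: completeness.* Put $z=(\varrho,\eta-p,y,\dot y)$. The map

$$
(\xi,\dot\xi,\tau,\dot\tau,w,\eta,\mu)\mapsto(p,w,z,\tilde\phi,\dot{\tilde\phi})
$$

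is a diffeomorphism onto $S^2\times\mathbb R^{17}$. To invert it, recover $\eta,\xi,\dot\xi,\mu$ from the definitions, then $\tau$ from (8), then $\dot\mu$ from $\dot y$, and then $\dot\tau$ from (10).

In these coordinates $(p,w)$ is autonomous and forward complete, and $z$ obeys a Hurwitz linear system. The remaining equation is $\ddot{\tilde\phi}=\tau-\tau_r$, where $\tau_r(p,w)$ is the thrust of the motion $f(\sigma)$. By (8),

$$
me^\varrho\le\|\Theta^{-1}(\tau)\|\le Ce^\varrho .
$$

Thus $\tau$ stays in a compact subset of $\mathcal B$, uniformly over $K$, and no solution escapes in finite time.

*Step 2: the two references do not interfere.* We claim that there is $t_K$ such that every solution from $K$ satisfies

$$
w(t)\le-1\quad\text{or}\quad p_3(t)>\tfrac34,\qquad t\ge t_K. \tag{14}
$$

The coordinate $p_3$ is nondecreasing, and $\dot w=1-L-w$ while $p_3\le\frac12$. So there is $t'$, depending only on $K$, such that $t\ge t'$ and $p_3(t)\le\frac12$ imply $w(t)\le2-L$.

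Now let $t\ge t'+t_c$ and $p_3(t)\le\frac34$. Then $p_3(t-t_c)\le\frac12$. Since $\dot w\le1$ whenever $w\ge-L$, we get $w(t)\le2-L+t_c=-1$. This proves (14).

In the first case of (14), $\sigma=h(p)$ near time $t$ and $A_d=I$, so $\tau_r=\tau_o(p)$. In the second, $\sigma=s_d(w)$ and $\dot w=1$ near time $t$, so $\tau_r=\tau_d(w)$, while $\tau_o(p)=ge_3$. By (7), both cases give

$$
\tau_r=A(p,w)\,p,\qquad \|\tau_r\|\le T_3-2m .
$$

Also $w\ge\min\{w(0),-L\}$. Together with (14), this bounds each positive-order time derivative of $w$ and $\sigma$ uniformly over $K$.

*Step 3: the cascade.* Let $x_1=\tilde\phi+\dot{\tilde\phi}$ and $x_2=\dot{\tilde\phi}$, so that $\mu=y-x_1$. For $t\ge t_K$, equation (8) gives

$$
\Theta^{-1}(\tau)=\tau_r-\psi(x_1)+d,\qquad \|d\|\le C\|z\|,
$$

because $A$ and $\psi$ are bounded and Lipschitz. Enlarge $t_K$ so that $\|d\|\le m$. The right side then has norm at most $T_3$, so it equals $\tau$. Therefore

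$$
\dot x_1=x_2-\psi(x_1)+d,\qquad \dot x_2=-\psi(x_1)+d. \tag{15}
$$

This is a saturated double integrator with an exponentially decaying input, and a standard Lyapunov argument applies. For $V=m(\sqrt{1+\|x_1\|^2}-1)+\frac12\|x_2\|^2$,

$$
\dot V=-\|\psi(x_1)\|^2+(\psi(x_1)+x_2)^\top d\le(m+\sqrt{2V})\,\|d\| .
$$

Since $d$ is integrable, $x=(x_1,x_2)$ is bounded uniformly over $K$. On this bounded set, $V$ is comparable to $\|x\|^2$, and $\psi(x_1)=kx_1$ with a scalar $k\in[k_0,m]$, where $k_0>0$. For $V_\epsilon=V-\epsilon x_1^\top x_2$ we find

$$
\dot V_\epsilon\le-(k^2-\epsilon k)\|x_1\|^2-\epsilon\|x_2\|^2+\epsilon k\,x_1^\top x_2+C\|x\|\|d\| .
$$

For small $\epsilon>0$, Young's inequality gives $\dot V_\epsilon\le-c_1V_\epsilon+c_2\|d\|^2$ with $c_1>0$, and $V_\epsilon$ is comparable to $\|x\|^2$. Hence $x$ and $\tilde\phi=x_1-x_2$ decay exponentially, uniformly over $K$.

*Step 4: bounds and timing.* Now $\dot\xi$, $\mu$ and $\dot\mu=\dot y-\dot x_1$ are bounded. By (10), so is $\dot\tau$. This bounds $\tilde\phi^{(3)}$, then $\ddot\mu$, and then $u$, by differentiating (10). Since $T$ is bounded away from zero and $\Omega_3$ decays, $\dot T$, $\Omega$ and the inputs of (1) are bounded. All bounds are uniform over $K$, so Definition 1 holds.

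If $p(0)\ne-e_3$, then eventually $p_3>\frac34$, and so $\sigma(t)=s_d(t+t_s)$. The set $\{p=-e_3\}$ is a closed invariant submanifold of codimension two. On it, $w\to1-L<0$, and eventually $\sigma=s_1$. □

*Remark 2 (Late departures).* A solution that starts near $\{p=-e_3\}$ hovers near $f(s_1)$ for a long time. It then performs the strokes and joins the timing law. Almost global designs also have such late departures. Here they take place along the path, so the error bound is unaffected. ◀

*Remark 3 (Self-intersections).* Propositions 1 and 2 do not use the embedding assumption. They apply equally to self-intersecting paths. ◀

## IV. NECESSITY AND LIMITS ON TRAVERSAL

Suppose that a continuous controller makes $\mathcal P$ globally attractive, and let $K$ be a compact set of initial states. For large $t$, all solutions from $K$ lie in the tube. Let $s$ be the parameter of the nearest point, and let $j=(s,\dot s,\ddot s)$. This jet is a continuous function of the state.

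By Definition 1, the first three derivatives of $\xi$, and hence of $s$, are bounded. The Landau–Kolmogorov inequality, applied to $\xi-f(s)$, gives

$$
\tau-\tau_{\mathcal P}(j)\to0\quad\text{uniformly over }K. \tag{16}
$$

So for large $t$, the jet lies in $\mathcal Z:=\{(s,v,a):\tau_{\mathcal P}\ne0\}$ and its thrust is uniformly below $\bar T$. By (4), the pair $(s,\dot s)$ is attained by a flight at all sufficiently late times, uniformly over $K$.

Now take an *attitude family*: let $R(0)=R(q)$ with $q\in S^3$, and fix all other initial values. Since $S^3$ is simply connected, $s$ lifts to a continuous real function of $(q,t)$ even on a closed path. We obtain maps $j_t:S^3\to\mathcal Z$.

At time zero, the thrust is a multiple of the Hopf map. It never vanishes, so it stays essential. By (16),

$$
\tau_{\mathcal P}\circ j_t\ \text{ is essential for all large }t. \tag{17}
$$

**Proposition 3 (Exact Criterion).** *Let $\bar T\in(g,\infty]$, and let $\mathcal P$ satisfy the assumptions of Section II-C. Some continuous controller makes $\mathcal P$ globally attractive if and only if $\mathcal P$ has a negative-g S-bend.*

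*Proof.* Sufficiency is Proposition 2. For necessity, suppose that such a controller exists and that there is no negative-g S-bend. Then $\Delta$ does not take both signs on any component of $\mathcal N$. Set

$$
\beta(s)=\pm\min\{1,\operatorname{dist}(s,\mathbb R\setminus\mathcal N)\},
$$

choosing the sign on each component so that $\beta\Delta\ge0$. This function is continuous, and it is nonzero on $\mathcal N$.

Fix a large $t$. Suppose that $\tau_{\mathcal P}(j_t(q))=-k(n+\beta b)$ for some $q$ and some $k>0$, where $n,\beta,b$ are evaluated at $s(q,t)$. Then $\Phi_3<0$. Since $(s,\dot s)$ is attained by a flight, $s\in\mathcal N$, so $\beta\ne0$. But (3) now gives

$$
\dot s^2\beta\Delta=-k\beta^2\|b\|^2<0,
$$

which contradicts the choice of $\beta$.

The straight homotopy from $\tau_{\mathcal P}\circ j_t$ to $q\mapsto(n+\beta b)(s(q,t))$ therefore avoids zero. The latter map factors through a nonvanishing function on $\mathbb R$, so it is not essential. This contradicts (17). □

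The law of Section III delays some solutions arbitrarily long, and its coordinate $w$ is unbounded. Neither feature can be avoided.

**Proposition 4 (Limits on Traversal).** *Under the same assumptions, let a continuous controller make $\mathcal P$ globally attractive.*

1. *For every attitude family, $\min_q s(q,t)$ stays bounded above as $t\to\infty$.*
2. *If $\mathcal P$ is closed and the controller is time-invariant, then no solution whose controller state stays in a compact set has $|s(t)|\to\infty$.*

*Proof.* Both parts follow from one claim. Let $j:S^3\to\mathcal Z$ be such that $\tau_{\mathcal P}\circ j$ is essential. Then there is $s^*$ such that $j$ is not homotopic in $\mathcal Z$ to any map $j'$ with values in $\{s\ge s^*\}$.

Let $s_0$ be the maximum of $s$ on the image of $j$. If $\Delta\equiv0$ on $[s_0,\infty)$, take $s^*=s_0$. Then $\tau_{\mathcal P}\circ j'$ is orthogonal to $b(s)$. It is therefore homotopic to $b\circ s$, and is not essential.

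Otherwise, choose $s^*\ge s_0$ with $\Delta(s^*)\ne0$. By (3), $\tau_{\mathcal P}(s^*,v,a)\ne0$ for all $(v,a)$. Hence

$$
G(s,v,a)=\tau_{\mathcal P}(\min\{s,s^*\},v,a)
$$

does not vanish on $\mathcal Z$. The map $G\circ j=\tau_{\mathcal P}\circ j$ is essential. The map $G\circ j'$ factors through the $(v,a)$-plane, so it is not. This proves the claim.

Part 1 follows because the maps $j_t$ are homotopic in $\mathcal Z$ for large $t$.

For part 2, suppose that such a solution exists. It stays in a compact set, so it has an $\omega$-limit point, whose forward motion lies on $\mathcal P$. By uniform attraction and continuity, solutions from a small ball $O$ around this point never leave the tube. Take two visits to $O$ that are many laps apart, and close the orbit segment between them inside $O$. The resulting loop of states winds $l\ne0$ times around $\mathcal P$, and so does its image under the flow at every later time.

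Since $\pi_1(\mathcal D)=\mathbb Z_2$, the doubled loop is homotopic to a loop $\Gamma$ along which only the controller state varies. The flow eventually carries this compact homotopy into the tube. Thus late images of $\Gamma$ wind $2l$ times around $\mathcal P$.

Attach an attitude family to each point of $\Gamma$. At a late time, this gives a homotopy in $\mathcal Z$ from a map $j$ satisfying (17) to its translate by $2l$ periods in $s$. By periodicity, the homotopy can be repeated in either direction until its image lies beyond $s^*$. This contradicts the claim. □

## V. EXAMPLES

The criterion can often be checked by hand. Write $\kappa=\|f''\|$, and suppose that $\Delta$ has a simple zero $s^\circ$ with $f_3''(s^\circ)<0$. There $f''$ is antiparallel to $n$, so $\Phi_3<0$ whenever $\kappa(s^\circ)v^2>g$. A motion of constant speed $v$ has thrust at most $g+v^2\sup\kappa$. By (4), the path has a negative-g S-bend if

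$$
\bar T>g\left(1+\frac{\sup\kappa}{\kappa(s^\circ)}\right). \tag{18}
$$

### A. Planar Paths

On a planar path, $\Delta$ is a constant multiple of the signed curvature. The curvature cannot vanish where $f_3''<0$, so $\Delta$ does not change sign on a component of $\mathcal N$. No planar path satisfying our assumptions can be made globally attractive. This includes every circle in a nonvertical plane.

### B. Tilted Helices

Consider $(r\cos\varphi,r\sin\varphi,c\varphi)$ with $r,c>0$, written in a frame where $e_3=(\sin\gamma,0,\cos\gamma)$. Thus $\gamma\in[0,\pi/2]$ is the tilt of the axis. Vertical tangents occur only at $\gamma^*=\arctan(r/c)$, a value that we exclude. With $\ell=\sqrt{r^2+c^2}$ and $\kappa=r/\ell^2$,

$$
\Delta=\frac{r}{\ell^3}\,(c\sin\gamma\sin\varphi+r\cos\gamma),\qquad f_3''=-\kappa\sin\gamma\cos\varphi .
$$

If $\gamma<\gamma^*$, then $\Delta>0$, and global attraction is impossible for every ceiling. If $\gamma>\gamma^*$, then $\Delta$ has a simple zero with $\cos\varphi>0$. By (18), global attraction is then achievable for every $\bar T>2g$. The helix of [1] has $r=5$ and $c=1$, so its threshold is about $78.7^\circ$.

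The factor 2 cannot be lowered for all helices at once. Take $\gamma=\pi/2$. A negative-g S-bend must contain a highest point, which some flight passes with $\kappa v^2>g$. Flights satisfy $|\ddot s|\le\bar T+g$. Over the next half turn, $\kappa v^2$ therefore drops by at most $2\pi(\bar T+g)r/\ell$. For small $r/c$, the flight reaches a lowest point with thrust above $2g-2\pi(\bar T+g)r/\ell$. So every ceiling $\bar T<2g$ fails on a sufficiently stretched helix.

### C. A Figure-Eight With an Overpass

Lift the figure-eight of [1] to $(\sin\varphi,\sin\varphi\cos\varphi,k\cos\varphi)$ with $k>0$. This is a simple closed curve without vertical tangents. Here $\Delta$ is a positive multiple of $-\sin\varphi\,(1+2\cos^2\varphi)$. It has a simple zero at $\varphi=0$, where $f_3''<0$. By (18), an overpass of any positive height allows global attraction once the ceiling is high enough.

## VI. CONCLUSION

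A uniformly embedded path without vertical tangents can be made globally attractive for a quadrotor by continuous feedback, in the sense of Definition 1, exactly when it has a negative-g S-bend. Motions along such a path cover the sphere of thrust directions with degree $\pm1$, and virtual coordinates turn them into a smooth control law. The topological obstruction then affects only the timing: convergence to the path is uniform, while progress along it cannot be.

The construction is an existence result and has not been tuned or simulated. It does not prescribe the heading or impose torque limits. Static feedback, vertical tangents and controllers that let the thrust vanish are not characterized here.

## REFERENCES

[1] J. P. van Gool, H. G. de Marina, B. Jayawardhana, and S. Ahmed, "Flatness-based geometric path following via guiding vector fields," arXiv:2610.08486, 2026.

[2] W. Yao, H. G. de Marina, B. Lin, and M. Cao, "Singularity-free guiding vector field for robot navigation," *IEEE Trans. Robot.*, vol. 37, no. 4, 2021.

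[3] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, no. 1, pp. 63–70, 2000.

[4] M.-A. Belabbas and J. Ko, "Dynamic global feedback stabilization: Why do the twist?" arXiv:2404.18380, 2024.

[5] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," in *Proc. IEEE CDC*, 2010.

[6] P. Casau, C. G. Mayhew, R. G. Sanfelice, and C. Silvestre, "Robust global exponential stabilization on the n-dimensional sphere with applications to trajectory tracking for quadrotors," arXiv:1910.02026, 2019.

[7] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962, 2026.

[8] A. Roza and M. Maggiore, "Path following controller for a quadrotor helicopter," in *Proc. ACC*, 2012, pp. 4655–4660.

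[9] M. Al Lawati and A. Akhtar, "Path-following control of a quadrotor using quasi-static transverse feedback linearization," arXiv:2606.23218, 2026.

[10] A. P. Aguiar, J. P. Hespanha, and P. V. Kokotović, "Path-following for nonminimum phase systems removes performance limitations," *IEEE Trans. Autom. Control*, vol. 50, no. 2, 2005.

[11] M. I. El-Hawwary and M. Maggiore, "Case studies on passivity-based stabilization of closed sets," *Int. J. Control*, vol. 84, no. 2, pp. 336–350, 2011.

[12] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[13] J. Milnor, *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[14] J. E. Bobrow, S. Dubowsky, and J. S. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robot. Res.*, vol. 4, no. 3, 1985.
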